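# Constraint Reduction for Convex Quadratic Programming, with a Smoothed Count of Active Constraints in Place of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two randomized constraint-reduced algorithms are given for strictly convex quadratic programs with $n$ variables and $m$ inequality constraints. Their complexity is governed by a number $K\le n$, which bounds the expected number of independent constraints that are active at the solution when Gaussian noise, up to a prescribed level, is added to the linear term. The first algorithm reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. Its working sets have expected size $O(K)$ and are selected by solving programs with that many variables. The second finds the exact solution in $O(K\log m)$ iterations, with working sets of size $O(K^2\log 2K)$. These bounds involve neither $n$ nor a condition number, and no nondegeneracy assumption is made. For small $K$ the total cost is nearly linear in the size of the input. For arbitrary homogeneous constraints and a Gaussian linear term, $K$ has the same order as the actual number of active constraints.

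## 1 Introduction

We study the convex quadratic program (CQP)
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x):=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax\ge b, \tag{P}$$
where $A$ has nonzero rows $a_1^T,\dots,a_m^T$, $m\ge2$, and the feasible set $\mathcal F$ is nonempty. Except in Section 2.4, $H$ is positive definite. After a linear change of variables and the addition of a constant, we may take
$$f(x)=\tfrac12\|x-p\|^2 ,$$
with $p$ the unconstrained minimizer. All operation counts refer to this form, which is reached by scaling when $H$ is diagonal. The dual problem is
$$\operatorname*{maximize}_{\lambda\ge0}\ d(\lambda):=\lambda^T(b-Ap)-\tfrac12\|A^T\lambda\|^2 . \tag{D}$$
Nonnegative least squares, the Lasso and the hard-margin support vector machine without offset are instances of (P) or (D).

A problem is called *imbalanced* when few of its constraints are active at the solution. Constraint-reduced methods exploit this by building each step from a small *working set* of constraints. They were developed for linear optimization [1, 2, 3] and later for CQP and semidefinite optimization [4, 5]. Laiu and Tits [6] stressed that a CQP, unlike a linear program with a unique solution, can have far fewer than $n$ active constraints. Their selection rule accordingly allows working sets of any size. Under linear independence and strict complementarity assumptions, they proved that the working set eventually equals the active set. Their analysis bounds neither the time this takes nor the size of the working sets used in the meantime.

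The general complexity theory of imbalanced problems concerns few *variables*. Problems of fixed dimension can be solved in linear time [7, 8, 9]. Clarkson's method, extended to CQP by Adler and Shamir [10], uses $O(n\log m)$ working sets of size $O(n^2)$. The barrier of Lee and Sidford [11] gives about $\sqrt n$ Newton steps per bit of accuracy. Dimension-free bounds are also known, but they depend polynomially on the accuracy or on a margin [12, 13], or they involve restricted eigenvalues or local Hoffman constants [14, 15, 16]. One obstacle is that a problem with few active constraints can have relaxations with many.

The present paper shows that the two kinds of imbalance are closely related. A CQP with few active constraints reduces to a short sequence of CQPs with few variables, provided the count is stable under perturbation of $p$. The stable count $K$ is defined in Section 2.1. The main results are as follows.

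- Algorithm CR-Slice reduces the optimality gap by a fixed factor per iteration. An iteration solves CQPs with $O(K)$ variables and CQPs with $O(K)$ constraints (Theorem 1). Methods designed for $m\gg n$ thus become applicable with $n$ replaced by $O(K)$.
- Algorithm CR-Exact finds the exact solution in $O(k^*\log m)$ iterations, where $k^*\le K$ is the rank of the active constraints (Theorem 2). Up to a factor $\log m$, linear-time solvability extends from bounded $n$ to bounded $K$.
- The number $K$ is small when few constraints pass near the solution, however ill-conditioned they are. For Gaussian data it is controlled by the actual number of active constraints, with no assumption on $A$ (Section 3).

The step of Algorithm CR-Slice is the iterative Hessian sketch of Pilanci and Wainwright [17] applied to (D). It is closely related to dual random projection [18, 19], and adaptive sketch sizes were used in [20]. The analysis in [17] requires a sketch size proportional to the squared Gaussian width of a tangent cone. For (D), that cone contains every $a_i$. It is all of $\mathbb R^n$ as soon as the variables have upper and lower bounds, however remote, and then no reduction results.

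What is new here is control of the sketch size, and of all relaxations of (P), by the active constraints of (P) itself. It rests on the known fact that the divergence of a projection onto a polyhedron is the dimension of a face [21]. Localized widths are used in the spirit of [22]. Algorithm CR-Exact borrows Clarkson's reweighting [8] and a sample-compression argument [23].

Section 2 presents the algorithms and states their properties. Section 3 bounds $K$ for two classes of problems, and Section 4 concludes. The theorems are proved in two appendices.

The following notation is used. For $Q\subseteq\mathbf m:=\{1,\dots,m\}$ and $q\in\mathbb R^n$, let $x_Q(q)$ be the projection of $q$ onto $\mathcal F_Q:=\{x:a_i^Tx\ge b_i,\ i\in Q\}$. Computing it is the *reduced problem*. Set
$$v_Q(q):=\tfrac12\|q-x_Q(q)\|^2,\qquad k_Q(q):=\operatorname{rank}\{a_i: i\in Q,\ a_i^Tx_Q(q)=b_i\}.$$
The subscript is dropped when $Q=\mathbf m$, and
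$$x^*:=x(p),\qquad f^*:=v(p),\qquad k^*:=k(p),\qquad D:=\|x^*-p\|=\sqrt{2f^*}.$$
The *gap* of $Q$ is $f^*-v_Q(p)\in[0,f^*]$. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$, and $\omega(T):=\mathbb E\sup_{h\in T}g^Th$ is the Gaussian width of $T$. The symbols $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change between occurrences.

## 2 Two Randomized, Constraint-Reduced Iterations

### 2.1 A Smoothed Count of Active Constraints

For $\sigma\ge0$, let
$$\bar k_Q(\sigma):=\mathbb E\,k_Q(p+\sigma g),\qquad \varphi_Q(\sigma):=\mathbb E\,v_Q(p+\sigma g).$$
Adding $\sigma g$ to $p$ is equivalent to translating $\mathcal F$. Each constraint hyperplane then moves by a normal amount with standard deviation $\sigma$.

**Definition 1.** For $\Delta\ge0$, $K(\Delta)$ is the least integer $j\ge1$ such that
$$\bar k(\sigma)\le j\quad\text{whenever}\quad 0\le\sigma\le\sqrt{2\Delta/j}.$$
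The *smoothed number of active constraints* is $K:=K(f^*)$.

Thus on average at most $K$ independent constraints are active under noise of level up to $D/\sqrt K$. The function $K(\cdot)$ is nondecreasing, and $k^*\le K(\Delta)\le\operatorname{rank}A$. Redundant constraints do not affect it.

Constraints that are inactive at $x^*$ stay inactive for $q$ near $p$. Hence $\limsup_{\sigma\to0}\bar k(\sigma)\le k^*$, and so
$$K(\Delta)\le k^*+1\quad\text{for all sufficiently small }\Delta. \tag{1}$$

The next lemma is used in all that follows. Inequality (3) bounds the number of active constraints of an arbitrary relaxation in terms of the full problem.

**Lemma 1.** *For every $Q\subseteq\mathbf m$, the function $\varphi_Q$ is convex, and*
$$\varphi_Q'(\sigma)=\mathbb E\,g^T\nabla v_Q(p+\sigma g)=\sigma\,\bar k_Q(\sigma). \tag{2}$$
*Consequently,*
$$\sigma(\tau-\sigma)\,\bar k_Q(\sigma)\le\varphi(\tau)-v_Q(p)\qquad\text{for }0<\sigma<\tau, \tag{3}$$
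$$\varphi(\tau)\le f^*+\Delta\qquad\text{for }\tau^2\le2\Delta/K(\Delta). \tag{4}$$

*Proof.* The function $v_Q$ is convex, with the 1-Lipschitz gradient $\nabla v_Q(q)=q-x_Q(q)$. This gives convexity of $\varphi_Q$ and the first equality in (2).

For $B\subseteq Q$, let $Y_B$ be the set of those $q$ for which the active set at $x_Q(q)$ is exactly $B$. It consists of the points $x-\sum_{i\in B}\lambda_ia_i$, where $\lambda\ge0$ and $x\in\mathcal F_Q$ has active set $B$. It is therefore convex. These finitely many sets cover $\mathbb R^n$, so almost every $q$ is interior to one of them.

On $Y_B$, the map $x_Q$ is the orthogonal projection onto $\{x:a_i^Tx=b_i,\ i\in B\}$. Hence the divergence of $\nabla v_Q$ equals $k_Q$ almost everywhere. Gaussian integration by parts gives the second equality in (2).

By convexity, $(\tau-\sigma)\varphi_Q'(\sigma)\le\varphi_Q(\tau)-\varphi_Q(\sigma)$. Here $\varphi_Q(\tau)\le\varphi(\tau)$ because $\mathcal F\subseteq\mathcal F_Q$, and $\varphi_Q(\sigma)\ge v_Q(p)$ by (2). This proves (3). Finally, for $\tau$ as in (4), integrating (2) gives $\varphi(\tau)-f^*\le\tau^2K(\Delta)/2\le\Delta$. $\square$

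### 2.2 Constraint Selection by Random Slices

Let $x=x_Q(p)$ be the current iterate, and let $S$ be an $r\times n$ matrix with independent $\mathcal N(0,1/r)$ entries. The *slice* at $x$ is the CQP
$$\operatorname*{minimize}_{y\in\mathbb R^r}\ \nabla f(x)^TS^Ty+\tfrac12\|y\|^2\quad\text{subject to}\quad A(x+S^Ty)\ge b. \tag{5}$$
Its optimal value is denoted by $\pi$, with $\pi=\infty$ if it is infeasible. If it is feasible, Carathéodory's theorem gives an optimal multiplier with at most $r$ nonzero entries. The support of that multiplier is the candidate working set.

Problem (5) differs from the restriction of (P) to an affine subspace, whose quadratic term $\frac12\|S^Ty\|^2$ would be about $n/r$ times larger. With the smaller term, $\pi$ turns out to estimate the gap. The algorithm compares $\pi$ with the increase actually obtained, and so needs no knowledge of $K$.

---

**Algorithm CR-Slice**

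**Parameter:** an integer $r_0\ge25$.

**Initialization:** $Q:=\emptyset$, $x:=p$.

**Iteration:**

**Step 1.** If $Ax\ge b$, stop. Otherwise set $r:=r_0$.

**Step 2.** Draw a new $S$ and solve (5). If $\pi=\infty$, double $r$ and repeat this step. Otherwise let $Q^+$ be the support of an optimal multiplier with at most $r$ nonzero entries.

**Step 3.** Compute $x^+:=x_{Q^+}(p)$. If $f(x^+)-f(x)<\pi/2$, double $r$ and return to Step 2.

**Step 4.** Set $(Q,x):=(Q^+,x^+)$.

---

The iterates approach $x^*$ from outside $\mathcal F$, but feasible points are produced too. If $y$ solves (5), then $x+S^Ty\in\mathcal F\subseteq\mathcal F_Q$, so $\nabla f(x)^TS^Ty\ge0$. It follows that
$$f(x)\le f^*\le f(x+S^Ty)\le f(x)+\max\{1,\|S\|^2\}\,\pi .$$
For an accepted slice, $\pi$ is at most twice the gap. This yields a certified stopping test.

### 2.3 Convergence Properties

The following theorem and corollary are proved in Appendix A.

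**Theorem 1.** *Consider an iteration of Algorithm CR-Slice that starts with gap $\Delta>0$. Then $\|x-x^*\|^2\le2\Delta$, and the following hold conditionally on the past.*

*(i) For every $t\ge0$, with probability at least $1-e^{-t}$, the iteration ends with*
$$|Q^+|\le r\le\max\{r_0,\ C(K(\Delta)+t)\}.$$

*(ii) With probability at least $1-2e^{-r_0/25}$, the gap of $Q^+$ is at most $\frac34\Delta$.*

*Moreover, the algorithm almost surely stops at $x^*$ after finitely many iterations.*

Since $K(\Delta)\le K$, for fixed $r_0$ the working sets have expected size $O(K)$ from the first iteration on. By (1), this bound falls to $O(k^*+1)$ near the solution.

**Corollary 1.** *Let $\varepsilon,\delta\in(0,\frac12)$ and $J:=\lceil7\ln(1/\varepsilon)\rceil$.*

*(i) Take $r_0:=\lceil25\ln(3J/\delta)\rceil$. With probability at least $1-\delta$, an iterate with $\|x-x^*\|\le\varepsilon D$ is reached within $J$ iterations, and $r\le C(K+\ln(J/\delta))$ throughout.*

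*(ii) If randomized Hadamard matrices are used for $S$, with a suitable $r_0$, the same holds with $r=\tilde O(K)$. Each of these iterations can then be carried out with an expected*
$$\tilde O\big(mn+(m+n)K^2\big)$$
*arithmetic operations and an expected $\tilde O(K)$ solutions of CQPs with $\tilde O(K)$ variables and $\tilde O(K^2)$ constraints. Here $\tilde O$ hides powers of $\ln(mnJ/\delta)$.*

Apart from subproblems whose size depends only on $K$ and logarithms, a dense problem with $K^2\le\min\{m,n\}$ thus costs nearly linear time per digit of accuracy.

### 2.4 Extension: Singular Hessian

Suppose $H\succeq0$ has nullity $n_0$ and (P) has a solution. In suitable coordinates,
$$x=(z,z'),\qquad z'\in\mathbb R^{n_0},\qquad f(x)=\tfrac12\|z-p\|^2+c_0^Tz',\qquad A=[A_1\ A_0].$$
Let $v(q)$ be the optimal value with $p$ replaced by $q$. Let $k(q)$ be the largest rank of the active constraints at a solution, and define $K(\Delta)$ as before.

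Start from any $Q$ whose reduced problem has a solution. In (5), replace the step $S^Ty$ by $(S^Ty,y')$, with $y'\in\mathbb R^{n_0}$ free, and keep the quadratic term $\frac12\|y\|^2$. Slices then have $r+n_0$ variables. Claims (i) and (ii) of Theorem 1 remain true, with $|Q^+|\le r+n_0$; see the end of Appendix A.

### 2.5 Exact Identification

The number of iterations that Algorithm CR-Slice needs to stop may depend on the numerical data. The second algorithm removes this dependence.

Clarkson's method samples constraints according to weights, solves the reduced problem, and doubles the weights of the violated constraints. It needs a point that violates few constraints and has value below $f^*$. The solution of the reduced problem may not qualify, since that problem may have many active constraints. We use instead the midpoint of the solutions of two oppositely perturbed reduced problems. The perturbation keeps their active sets small, and it cancels in the midpoint. A slice supplies the right noise level.

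---

**Algorithm CR-Exact**

**Parameters:** an integer $\hat K\ge1$; $r:=\lceil C_2\hat K\rceil$ and $N:=\lceil C_2\hat K^2\ln(2\hat K)\rceil$.

**Initialization:** $w_i:=1$ for $i\in\mathbf m$. We write $w(V):=\sum_{i\in V}w_i$.

**Iteration:**

**Step 1.** Draw $N$ indices independently with probabilities $w_i/w(\mathbf m)$, and let $Q$ be the set drawn. Compute $x:=x_Q(p)$. If $Ax\ge b$, stop.

**Step 2.** Draw $S$ and solve (5). If $\pi=\infty$, end the iteration.

**Step 3.** Set $\sigma:=\frac1{32}\sqrt{2\pi/\hat K}$, draw $g$, and compute
$$\hat x:=\tfrac12\big(x_Q(p+\sigma g)+x_Q(p-\sigma g)\big).$$

**Step 4.** Let $V$ be the set of constraints violated by $\hat x$. If $w(V)\le w(\mathbf m)/(4\hat K)$, double $w_i$ for all $i\in V$.

---

Whenever the algorithm stops, $x=x^*$. The next two results are proved in Appendix B.

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. If $\hat K\ge K$, then for every integer $t>11\,k^*\ln m$, Algorithm CR-Exact stops within $t$ iterations with probability at least $1-e^{-t/50}$.*

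If $K$ is unknown, one can try $\hat K=1,2,4,\dots$, allowing $\lceil11\hat K\ln m\rceil+t$ iterations for each value, where $t\ge1$. The first value with $\hat K\ge K$ succeeds with probability at least $1-e^{-t/50}$.

**Corollary 2.** *Fix $\hat K$. Every instance of (P) with real data and $K\le\hat K$ can be solved exactly with an expected $O((\operatorname{nnz}(A)+n)\log m)$ arithmetic operations, comparisons, square roots and random draws. Here $\operatorname{nnz}(A)$ is the number of nonzero entries of $A$.*

## 3 Two Classes of Problems

### 3.1 Problems with Few Nearly Active Constraints

The first bound is deterministic. It places no condition on the angles between the constraints or on the size of the multipliers.

**Proposition 1.** *Let $\gamma>0$, and let $\nu$ be the rank of those $a_i$ whose hyperplanes pass within distance $\gamma$ of $x^*$. Then*
$$K\le\max\big\{2\nu+2,\ \lceil24(D/\gamma)^2\ln(2m)\rceil\big\}.$$

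*Proof.* Decompose $g=g_1+g_2+g_3$ orthogonally. Here $g_1$ lies in the span of the nearby normals, $g_2$ lies in its complement within the row space of $A$, and $Ag_3=0$.

Let $0<\tau^2\le\gamma^2/(6\ln 2m)$, and let $E$ be the event that $\tau|a_i^Tg_2|>\gamma\|a_i\|$ for some $i$. Then
$$\mathbb P(E)\le2m\,e^{-\gamma^2/(2\tau^2)}\le(2m)^{-2}.$$
Since $\mathbb E\|g_2\|^4\le3m^2$, the Cauchy–Schwarz inequality gives $\mathbb E[\|g_2\|^2\mathbf 1_E]\le1$.

The point $x^*+\tau g_3+\tau g_2(1-\mathbf 1_E)$ is feasible, so
$$v(p+\tau g)\le\tfrac12\|p-x^*+\tau g_1+\tau g_2\mathbf 1_E\|^2 .$$
The event $E$ is symmetric in $g$, so the cross terms have mean zero. Thus $\varphi(\tau)\le f^*+\tau^2(\nu+1)/2$.

Inequality (3) with $Q=\mathbf m$ and $\tau=2\sigma$ now gives $\bar k(\sigma)\le2\nu+2$ for $0<\sigma^2\le\gamma^2/(24\ln2m)$. Also $\bar k(0)\le\nu$. The claim follows from Definition 1. $\square$

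### 3.2 Randomly Perturbed Problems

Suppose now that $p$ already contains Gaussian noise, as in constrained least-squares estimation. The further smoothing in Definition 1 then costs little, for any $A$ and $b$. Write $\|X\|_2:=(\mathbb EX^2)^{1/2}$ for a random variable $X$.

**Proposition 2.** *Let $p=p_0+s\,g_0$, with $s>0$ and $g_0$ standard Gaussian. Then*
$$\|K\|_2\le C\Big(1+\|k(p)\|_2+\mathbb E\,k(p_0+2s\,g_0)+\frac{\operatorname{dist}(p_0,\mathcal F)^2}{s^2}\Big).$$
*In particular, if $b=0$ and $p_0=0$, then for every $A$,*
$$\|k^*\|_2\le\|K\|_2\le C(1+\|k^*\|_2).$$

*Proof.* After translating and scaling, we may take $p_0=0$ and $s=1$. Let
$$U_th(p):=\mathbb E_g\,h\big(e^{-t}p+\sqrt{1-e^{-2t}}\,g\big),\qquad h^\sharp:=\sup_{t\ge0}U_th .$$
The operators $U_t$ form the Ornstein–Uhlenbeck semigroup. Stein's maximal theorem [24, Chapter III] states that $\|h^\sharp\|_2\le C\|h\|_2$ for $h\ge0$, the norms being taken under the standard Gaussian law.

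Put $v_2(q):=v(2q)$ and $Z:=k^\sharp(p)+v(0)+v_2^\sharp(p)$. We first show that $K\le4Z+1$.

Let $0<\tau\le1$, $\rho:=\sqrt{1+\tau^2}$ and $t:=\ln\rho$. Then $t\le\rho-1\le\tau^2/2$, and $\varphi(\tau)=U_t[v(\rho\,\cdot)](p)$. Because $v$ is convex and nonnegative,
$$v(\rho q)\le v(q)+(\rho-1)v_2(q),\qquad -q^T\nabla v(q)\le v(0).$$
Differentiating $U_tv$ and integrating by parts as in Lemma 1 gives
$$\frac{d}{dt}U_tv=U_t\big[k-q^T\nabla v\big]\le k^\sharp+v(0).$$
Together these yield $\varphi(\tau)-v(p)\le\tau^2Z/2$.

By (3) with $\tau=2\sigma$, we get $\bar k(\sigma)\le2Z$ for $0<\sigma\le\frac12$. The same bound holds at $\sigma=0$. Further, $2f^*=2v(p)\le v(0)+v_2(p)\le Z$. Hence $j=\lfloor4Z\rfloor+1$ satisfies the condition in Definition 1.

It remains to bound $\|v_2\|_2$. Since $\|\nabla v_2\|^2=8v_2$, the Gaussian Poincaré inequality gives $\operatorname{Var}v_2\le8\,\mathbb Ev_2$. Therefore $\|v_2\|_2\le\mathbb Ev_2+4$. Lemma 1, applied at the origin, gives $\mathbb Ev_2\le v(0)+4\,\mathbb E\,k(2g_0)$. The maximal theorem now proves the first claim. The second follows because $k(2q)=k(q)$ when $\mathcal F$ is a cone. $\square$

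## 4 Conclusion

A smoothed count of the active constraints can take the place of the dimension in strictly convex quadratic programming. Working sets of that size suffice from the first iteration on, the rate of convergence is an absolute constant, and the exact solution can be identified in a number of iterations that does not depend on conditioning. This gives a worst-case justification for the use of fewer than $n$ constraints advocated in [6]. The constants have not been optimized, and no numerical tests are reported.

The smoothing cannot be dropped from Theorem 1. Take $p=0$ and the constraints $x_1\ge1$ and $|x_j|\le\gamma$ for $j\ge2$. Then $k^*=1$. Yet as $\gamma\to0$, $K$ tends to $n$, and a slice through $p$ of dimension below $n$ is infeasible with probability tending to one. That example is easy for other methods. Whether some algorithm achieves the bound of Corollary 1(ii) with $k^*$ in place of $K$ on every instance is left open.

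## Appendix

Both appendices rely on an estimate for a single slice. Completing the square shows that, for all $x$ and $\lambda$,
$$d(\lambda)=f(x)-\lambda^T(Ax-b)-\tfrac12\|p+A^T\lambda-x\|^2. \tag{6}$$
Taking $x=x^*$ gives
$$\tfrac12\|p+A^T\lambda-x^*\|^2\le f^*-d(\lambda)\qquad\text{for }\lambda\ge0. \tag{7}$$
Now let $x=x_Q(p)$, where $Q$ has gap $\Delta$. An optimal multiplier $\lambda^Q$ of the reduced problem, extended by zeros, satisfies $x=p+A^T\lambda^Q$ and $d(\lambda^Q)=f(x)$. Thus (7) yields
$$\|x-x^*\|^2\le2\Delta. \tag{8}$$

We use the following deviation inequality [25, Theorem 1.4]. If $T$ lies in the ball of radius $R$ about the origin and $t\ge0$, then with probability at least $1-e^{-t}$,
$$\sup_{h\in T}\big|\|Sh\|-\|h\|\big|\le C_0\,\frac{\omega(T)+R\sqrt t}{\sqrt r}. \tag{9}$$

**Proposition 3.** *Let $x=x_Q(p)$, where $Q$ has gap $\Delta>0$, and let $r\ge C_1(K(\Delta)+t)$. With probability at least $1-e^{-t}$,*
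$$\tfrac23\Delta\le\pi\le\tfrac43\Delta,$$
*and the support $Q^+$ of every optimal multiplier of (5) satisfies $v_{Q^+}(p)\ge f(x)+\pi/2$.*

*Proof.* Put $h(\lambda):=p+A^T\lambda-x$. Minimizing the Lagrangian of (5) over $y$ gives $-\lambda^T(Ax-b)-\frac12\|Sh(\lambda)\|^2$. By (6) and duality,
$$f(x)+\pi=\sup_{\lambda\ge0}d_S(\lambda),\qquad d_S(\lambda):=d(\lambda)+\tfrac12\big(\|h(\lambda)\|^2-\|Sh(\lambda)\|^2\big). \tag{10}$$
By Farkas' lemma this also holds when (5) is infeasible. The function $d_S$ is concave, and its maximizers are the optimal multipliers of (5).

Define
$$\Lambda:=\{\lambda\ge0:d(\lambda)\ge f^*-\Delta\},\qquad T:=h(\Lambda).$$
Then $0=h(\lambda^Q)\in T$. By (7) and (8), $T$ lies in the ball of radius $2\sqrt{2\Delta}$.

To bound the width of $T$, set $\tau:=\sqrt{2\Delta/K(\Delta)}$. Weak duality for the problem with $p$ replaced by $p-\tau g$ reads
$$d(\lambda)+\tau g^TA^T\lambda\le v(p-\tau g)\qquad\text{for }\lambda\ge0.$$
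Restrict to $\lambda\in\Lambda$, take the supremum and then the expectation. With (4), this gives
$$\omega(T)=\mathbb E\sup_{\lambda\in\Lambda}g^TA^T\lambda\le\frac{\varphi(\tau)-f^*+\Delta}{\tau}\le\sqrt{2\Delta K(\Delta)}. \tag{11}$$

Take $C_1:=1125\,C_0^2$. By (9) and (11), with probability at least $1-e^{-t}$ we have $|\|Sh\|-\|h\||\le\sqrt{2\Delta}/15$ on $T$. On this event,
$$\big|\|Sh\|^2-\|h\|^2\big|\le\tfrac23\Delta\qquad\text{for all }h\in T, \tag{12}$$
so $|d_S-d|\le\Delta/3$ on $\Lambda$. The rest of the proof uses only (12).

Let $\lambda^*$ solve (D), so that $d_S(\lambda^*)\ge f^*-\Delta/3$. We claim that every $\lambda\ge0$ with $d_S(\lambda)\ge d_S(\lambda^*)$ lies in $\Lambda$. Otherwise the segment from $\lambda^*$ to $\lambda$ contains a point $\lambda'$ with $d(\lambda')=f^*-\Delta$. Concavity gives $d_S(\lambda')\ge f^*-\Delta/3$, while (12) gives $d_S(\lambda')\le f^*-2\Delta/3$, a contradiction.

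The supremum in (10) is therefore within $\Delta/3$ of $f^*$, which proves the bounds on $\pi$. An optimal multiplier $\lambda$ lies in $\Lambda$, and it is dual feasible for the reduced problem on its support $Q^+$. Hence
$$v_{Q^+}(p)\ge d(\lambda)\ge f(x)+\pi-\Delta/3\ge f(x)+\pi/2 .\qquad\square$$

## A Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The distance bound is (8).

For (i), consider the first value in the sequence $r_0,2r_0,4r_0,\dots$ that is at least $C_1(K(\Delta)+t)$. It is at most $\max\{r_0,2C_1(K(\Delta)+t)\}$. If the iteration reaches this value, Proposition 3 shows that the slice is accepted with probability at least $1-e^{-t}$.

For (ii), put $h^*:=h(\lambda^*)=x^*-x$. The chi-square tail bound gives
$$\mathbb P\big(\|Sh^*\|^2>\tfrac32\|h^*\|^2\big)\le\big(\tfrac32e^{-1/2}\big)^{r/2}\le e^{-r/25}.$$
Sum over $r=r_0,2r_0,\dots$. With probability at least $1-2e^{-r_0/25}$, every matrix drawn in the iteration satisfies $\|Sh^*\|^2\le\frac32\|h^*\|^2$. In that case (10) and (8) give, for the accepted slice,
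$$\pi\ge d_S(\lambda^*)-f(x)\ge\Delta-\tfrac14\|h^*\|^2\ge\Delta/2.$$
The test in Step 3 then guarantees $f(x^+)-f(x)\ge\Delta/4$.

Finally, letting $t\to\infty$ in (i) shows that each iteration ends almost surely. If $x$ is infeasible, the solution $y$ of (5) is nonzero, so $\pi\ge\frac12\|y\|^2>0$. Thus $f(x)$ increases strictly and no working set is repeated. The algorithm therefore stops. At that point $x$ is feasible and solves a relaxation, so $x=x^*$. $\square$

**Proof of Corollary 1.** For (i), apply Theorem 1 with $t=\ln(3J/\delta)$ and take a union bound over $J$ iterations. Since $(3/4)^J\le\varepsilon^2$, inequality (8) gives $\|x-x^*\|^2\le2\varepsilon^2f^*=\varepsilon^2D^2$.

For (ii), add unconstrained variables so that $n$ is a power of two, at least 4. This does not change $K$. Take the orthogonal Walsh–Hadamard matrix, multiply its columns by independent random signs, draw $r$ rows independently and uniformly, and scale by $\sqrt{n/r}$.

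For this $S$, [26, Theorem 3.3] states the following. Let $R=\sup_{h\in T}\|h\|$ and $\theta\in(0,1)$. If
$$r\ge C(1+t)^2(\ln n)^4\,\theta^{-2}\max\{1,\omega(T)^2/R^2\},$$
then $\sup_{h\in T}|\|Sh\|^2-\|h\|^2|\le\theta R^2$ with probability at least $1-2e^{-t}$.

We apply this twice, with $t=C\ln(nJ/\delta)$.

- Take $T=\{h^*\}$ and $\theta=\frac12$. This replaces the chi-square bound once $r_0=\tilde O(1)$ is large enough.
- Take the set $T$ of Proposition 3 together with one point of norm $\sqrt{8\Delta}$, and $\theta=\frac1{12}$. The extra point increases the width by at most $\sqrt{8\Delta}$. By (11), we obtain (12) for $r=\tilde O(K)$.

This dimension is reached after $O(\log n)$ doublings, so a union bound gives the guarantee in (i).

It remains to count operations. The fast Hadamard transform forms $AS^T$ in $O(mn\log n)$ operations. Clarkson's method [8, 10] solves (5), or detects infeasibility, in an expected $O(r\log m)$ rounds. Each round takes $O(mr)$ operations and solves one CQP with $r$ variables and $O(r^2)$ constraints. Lastly, $x^+-p$ lies in the span of the at most $r$ rows indexed by $Q^+$. An orthogonal factorization, at cost $O(nr^2)$, turns Step 3 into a CQP with at most $r$ variables and $r$ constraints. $\square$

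**The singular case.** In the setting of Section 2.4, restrict all multipliers to $\{\lambda\ge0:A_0^T\lambda=c_0\}$, a convex set that does not depend on $p$. Replace $p+A^T\lambda-x$ by $p+A_1^T\lambda-z$. Then (6), (7), (8) and (10) hold, with distances measured in $z$. The proofs of Proposition 3 and of Theorem 1(i)–(ii) carry over once (4) is verified, and (4) needs only $\varphi'(\sigma)\le\sigma\bar k(\sigma)$.

Minimizing over $z'$ first shows that $v$ is the Moreau envelope of a proper polyhedral convex function of $z$. So $\nabla v$ is 1-Lipschitz, and it equals $-A_1^T\lambda$ for an optimal $\lambda$. For each $B\subseteq\mathbf m$, the set of $q$ admitting a KKT pair with active set $B$ is convex, and these sets cover the space. On such a set, $\nabla v$ takes values in the span of the rows of $A_1$ indexed by $B$. Almost everywhere, its Jacobian thus has norm at most 1 and rank at most $k(q)$, hence trace at most $k(q)$. Integration by parts gives the required inequality. $\square$

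## B Proof of Theorem 2 and Corollary 2

Assume $\hat K\ge K$ throughout. The first lemma shows that, at the right noise level, the perturbed reduced problems have few active constraints and their midpoint has value below $f^*$.

**Lemma 2.** *Let $Q$ have gap $\Delta>0$. Let $\tau:=\sqrt{2\Delta/\hat K}$ and $\sigma=\theta\tau$, with $\frac1{40}\le\theta\le\frac1{27}$, and let $\hat x$ be as in Step 3. With probability at least $0.8$ over $g$,*
$$f(\hat x)<f^*\qquad\text{and}\qquad k_Q(p\pm\sigma g)\le1000\hat K\quad\text{for both signs}.$$

*Proof.* Since $\hat K\ge K(\Delta)$, inequalities (3) and (4) give $\sigma(\tau-\sigma)\bar k_Q(\sigma)\le2\Delta$. Hence
$$\bar k_Q(\sigma)\le\frac{\hat K}{\theta(1-\theta)}\le50\hat K,\qquad \sigma^2\bar k_Q(\sigma)\le\frac{2\theta\Delta}{1-\theta}\le\frac\Delta{13}. \tag{13}$$
By Markov's inequality, each of the two rank bounds fails with probability at most $0.05$.

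Put $x:=x_Q(p)$, $x_\pm:=x_Q(p\pm\sigma g)$ and $e_\pm:=p\pm\sigma g-x_\pm$. Then $p-\hat x=\frac12(e_++e_-)$. Also $e_\pm^T(x-x_\pm)\le0$, because $x\in\mathcal F_Q$. By convexity of $f$,
$$\begin{aligned}
0\le f(\hat x)-f(x)&\le\tfrac12(e_++e_-)^T(x-\hat x)\\
&\le\tfrac12e_+^T(x_+-\hat x)+\tfrac12e_-^T(x_--\hat x)\\
&=\tfrac14(e_+-e_-)^T(x_+-x_-)\\
&\le\tfrac\sigma2\,g^T(e_+-e_-).
\end{aligned}$$
The last step uses $x_+-x_-=2\sigma g-(e_+-e_-)$.

By (2) and symmetry, the final expression has mean $\sigma^2\bar k_Q(\sigma)$. Markov's inequality and (13) then give $\mathbb P(f(\hat x)\ge f^*)\le1/13$. The three failure probabilities add up to less than $0.2$. $\square$

The noise level in Step 3 depends on the sample $Q$. The sampling estimate must therefore hold for all noise levels at once.

**Lemma 3.** *Fix the weights and a vector $g$, and draw $Q$ as in Step 1. If $C_2$ is large enough, then with probability at least $0.9$ the following holds for every $\sigma\in\mathbb R$: if $k_Q(p+\sigma g)\le1000\hat K$, then the constraints violated by $x_Q(p+\sigma g)$ have weight at most $w(\mathbf m)/(8\hat K)$.*

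*Proof.* Put $\ell:=1000\hat K$. Fix a set $I$ of at most $\ell$ of the $N$ draws, and condition on their outcomes. If the corresponding equations $a_i^Tx=b_i$ are consistent, let $\xi_I(\sigma)$ be the projection of $p+\sigma g$ onto their solution set. This point is an affine function of $\sigma$.

Divide the $m$ constraints into two classes, according to whether their slack at $\xi_I(\sigma)$ is increasing or nonincreasing in $\sigma$. Within each class, the sets of violated constraints are nested as $\sigma$ varies. If any of these sets has weight above $w(\mathbf m)/(16\hat K)$, there is a smallest such set. The remaining draws all miss it with probability at most $e^{-(N-\ell)/(16\hat K)}$.

If no such miss occurs in either class, then every $\xi_I(\sigma)$ that violates weight above $w(\mathbf m)/(8\hat K)$ violates a constraint of $Q$. By a union bound, this conclusion holds for all $I$ except with probability
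$$2(N+1)^{\ell}\,e^{-(N-\ell)/(16\hat K)},$$
which is at most $0.1$ when $C_2$ is large.

Now suppose $k_Q(p+\sigma g)\le\ell$. Choose $I$ to index a maximal linearly independent subset of the constraints of $Q$ that are active at $x_Q(p+\sigma g)$. Then $x_Q(p+\sigma g)=\xi_I(\sigma)$. This point violates no constraint of $Q$, and the claim follows. $\square$

**Proof of Theorem 2.** If $p\in\mathcal F$, the algorithm stops at once. Otherwise, Carathéodory's theorem gives a solution of (D) whose support $B$ satisfies $1\le|B|\le k^*$. Since $v_B(p)=f^*$, every point with value below $f^*$ violates a constraint in $B$.

Call an iteration *successful* if it stops or doubles the weight of an element of $B$. Conditionally on the past, consider three bad events.

1. The conclusion of Lemma 3 fails. Since $g$ can be drawn in advance, independently of $Q$, this has probability at most $0.1$.
2. The set $Q$ has gap $\Delta>0$, but $\pi\notin[\frac23\Delta,\frac43\Delta]$. By Proposition 3, this has probability at most $0.1$ when $C_2$ is large.
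3. The set $Q$ has gap $\Delta>0$ and $\pi$ lies in that interval, but the conclusion of Lemma 2 fails. Here $\theta=\frac1{32}\sqrt{\pi/\Delta}\in[\frac1{40},\frac1{27}]$, and $g$ is independent of $(Q,S)$. So this has probability at most $0.2$.

Suppose none of these occurs and the iteration does not stop. A constraint violated by $\hat x$ is violated by one of the points $x_Q(p\pm\sigma g)$, so $w(V)\le w(\mathbf m)/(4\hat K)$. Also $f(\hat x)<f^*$, so $V$ meets $B$. Each iteration is therefore successful with conditional probability at least $0.6$.

Count all iterations after stopping as successful. By the Azuma–Hoeffding inequality, at least $t/2$ of the first $t$ iterations are successful, except with probability $e^{-t/50}$.

Suppose that this holds and the algorithm has not stopped. Then some element of $B$ has been doubled at least $t/(2k^*)$ times. On the other hand, each iteration multiplies $w(\mathbf m)$ by at most $1+1/(4\hat K)$, and $\hat K\ge k^*$. Hence
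$$2^{t/(2k^*)}\le w(\mathbf m)\le m\,e^{t/(4k^*)}.$$
This forces $t\le k^*\ln m/(\frac12\ln2-\frac14)<11k^*\ln m$, contrary to the choice of $t$. $\square$

**Proof of Corollary 2.** For fixed $\hat K$, both $r$ and $N$ are constants. Forming $AS^T$ and evaluating the constraints take $O(\operatorname{nnz}(A)+n)$ operations. The slice has a fixed number of variables, so it is solved in an expected $O(m)$ operations [8, 9]; note that $m\le\operatorname{nnz}(A)$. After $O(n)$ operations, each of the three reduced problems becomes a CQP of constant size. By Theorem 2, the expected number of iterations is $O(\log m)$. $\square$
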